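# Distributed dual proximal minimization without primal recovery under slowly varying or averaged weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed dual proximal algorithm of Falsone and Prandini solves convex constraint-coupled problems with compact local sets by averaging all past decisions. We determine when this recovery step can be removed. For regular vanishing penalty coefficients, under square summability or a Slater condition, the unaveraged decisions approach the optimal set of every such problem with a saddle point if and only if the increments of the doubly stochastic weights tend to zero. If these increments are $O(1/k)$, the last iterate has error $O(1/\sqrt k)$ under the Slater condition with coefficients of order $1/\sqrt k$, and error $O(1/k)$ for linear programs. A variant that holds messages over epochs and averages the weights extends these guarantees to switching directed networks. For fixed symmetric weights, $1/\sqrt k$ is the only power schedule for which both multipliers and resource allocations always converge.**

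***Index Terms*—Distributed optimization, proximal methods, last-iterate convergence**

## I. Introduction

Consider a group of agents that share some resources. Each agent has a private cost and a private constraint set. By exchanging messages with their neighbors, the agents must minimize the total cost subject to a linear constraint on the total resource use (*Constraint-Coupled Problem*, CCP).

A standard approach lets the agents agree on a price for the resources. Without strict convexity, the best response to a nearly optimal price can be far from feasible. Dual subgradient methods therefore average their past decisions, in both the centralized [3] and the distributed [2] setting.

Falsone and Prandini [1] replace the subgradient step with a proximal step. On time-varying directed networks, with square-summable coefficients, they prove that the prices converge [1, Thm. 1] and that the limit points of the *averaged* decisions are optimal [1, Thm. 2]. They give no guarantee for the decisions that the agents actually compute.

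Other methods avoid averaging on fixed undirected graphs by using additional variables [4], [5]. In that setting, a last-iterate rate $O(1/\sqrt k)$ is known for convex costs [6], and a linear rate under further regularity [7]. On time-varying directed graphs, the method in [8] has convergent iterates and an $O(1/k)$ rate for their average, with a growing number of communication rounds per iteration. The $O(1/k)$ dual rate in [9] requires strong convexity. Table I summarizes these results.

TABLE I. GUARANTEES FOR CCPS

| | Network | Costs | Guarantee |
|---|---|---|---|
| [1], [2] | switching, directed | convex | average, asymptotic |
| [4], [5] | fixed, undirected | convex | last iterate, asymptotic |
| [6] | fixed, undirected | convex | last iterate, $O(1/\sqrt k)$ |
| [8] | switching, directed | convex | last iterate, asymptotic; average, $O(1/k)$ |
| [9] | switching, directed | strongly convex | dual, $O(1/k)$ |
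| Corollary 1 | switching, directed | convex, with Slater condition | last iterate, $O(1/\sqrt k)$ |
| Corollary 1 | switching, directed | polyhedral | last iterate, $O(1/k)$ |

This letter strengthens the primal guarantee of [1] from the average to the last iterate. Relative to [1], we add a regularity condition on the coefficients, met by all power schedules, and we allow a Slater condition in place of square summability. The contributions are as follows.

1. The last iterate is asymptotically optimal for all problems exactly when the weights vary slowly (Theorem 1).
2. When the weight increments are $O(1/k)$, we obtain last-iterate rates (Theorem 2). For linear programs the rate is $O(1/k)$, whereas the average in [1] converges more slowly than $1/\sqrt k$ unless the initial mean price is optimal.
3. Averaging the weights instead of the decisions gives these guarantees on every network allowed in [1], still with one price vector per message (Corollary 1). We know of no earlier last-iterate rate for general convex CCPs on such networks.
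4. For fixed symmetric weights and coefficients $\gamma/\sqrt{k+1}$, which [1] excludes, prices and allocations both converge, and we identify the limit allocation (Theorem 3). No other exponent has this property (Theorem 4).

The proofs adapt two known tools: monotonicity of the residual of a nonexpansive iteration [10], and comparison of a discrete scheme with a gradient flow [11]. For symmetric weights the iteration is a forward-backward penalty scheme in the sense of [12], and the limit allocation is an analogue of the least-norm multiplier selected by quadratic penalties. Steps that are not square summable were studied for the distributed subgradient method in [13].

Section II states the problem. Section III presents the algorithm and the results. Section IV works out an example, and Section V concludes. All proofs are in the Appendix.

## II. Constraint-Coupled Optimization

There are $N\ge2$ agents with decisions $x_i\in\mathbb R^{n_i}$, collected in $\boldsymbol x$. They must solve

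$$
\min_{x_i\in X_i}\ f(\boldsymbol x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i=b, \tag{$\mathcal P$}
$$

where $A_i\in\mathbb R^{p\times n_i}$ and $b\in\mathbb R^p$.

**Assumption 1** (Convexity and compactness). *Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $X_i$ is convex and compact.* □

The dual problem is

$$
\max_{\lambda\in\mathbb R^p}\sum_{i=1}^N\varphi_i(\lambda),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}f_i(x_i)+\lambda^\top(A_ix_i-\tfrac bN). \tag{$\mathcal D$}
$$

**Assumption 2** (Existence of optimal solutions). *Both $\mathcal P$ and $\mathcal D$ have optimal solutions.* □

By the minimax theorem, the two problems have the same value $f^\star$. The *allocation* $a(\boldsymbol x)$ is the $N\times p$ matrix with rows $(A_ix_i-b/N)^\top$. The allocations of optimal solutions form a compact convex set $\mathcal A^\star$.

## III. Distributed Dual Proximal Algorithm

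### A. Distributed Computation Framework

We write $(i,j)\in\mathcal E_k$ if agent $i$ hears agent $j$ at iteration $k$. Self-loops are always present, and $\mathcal E_\infty$ is the set of edges that occur infinitely often. The network assumptions are those of [1].

**Assumption 3** (Connectivity). *The graph with edge set $\mathcal E_\infty$ is strongly connected. For some $T$, each of its edges occurs in every window of $T$ consecutive iterations.* □

**Assumption 4** (Network weights). *The matrices $W_k=[w_{ij,k}]$ are doubly stochastic. For some $\eta>0$, $w_{ij,k}\ge\eta$ on $\mathcal E_k$, and $w_{ij,k}=0$ elsewhere.* □

### B. Algorithm and Main Results

We study the algorithm of [1] with its recovery step deleted.

> **Algorithm 1** (agent $i$). Choose any $\lambda_{i,0}\in\mathbb R^p$. For $k=0,1,\dots$:
>
> $\ell_{i,k}=\sum_j w_{ij,k}\lambda_{j,k}$
>
> $x_{i,k+1}\in\operatorname{argmin}_{x_i\in X_i}\ f_i(x_i)+\ell_{i,k}^\top A_ix_i+\frac{c_k}2\|A_ix_i-\frac bN\|^2$
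>
> $\lambda_{i,k+1}=\ell_{i,k}+c_k(A_ix_{i,k+1}-\frac bN)$

**Assumption 5** (Penalty coefficient). *The coefficients satisfy $c_k>0$, $c_k\to0$, $\sum_kc_k=\infty$, and $c_{k+1}/c_k=1+O(1/k)$.* □

**Assumption 6** (Square summability or Slater condition). *Either $\sum_kc_k^2<\infty$, or $b$ lies in the relative interior of $\sum_iA_iX_i$.* □

Assumption 6 serves only to keep the prices bounded. Assumption 5 holds for every power schedule

$$
c_k=\gamma(k+1)^{-\alpha},\qquad\gamma>0,\quad0<\alpha\le1. \tag{1}
$$

**Theorem 1** (Last-iterate optimality). *Fix a network and coefficients satisfying Assumptions 3–5. The following are equivalent.*

*(a) $\|W_{k+1}-W_k\|\to0$.*

*(b) For every problem satisfying Assumptions 1, 2 and 6, and every initialization, all limit points of $\{\boldsymbol x_k\}$ are optimal for $\mathcal P$.*

*Under (a), for such problems, the sequences $\{\lambda_{i,k}\}$ are bounded and their limit points are optimal for $\mathcal D$. If (a) fails, then (b) fails for a linear program with $p=1$.* □

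We measure the last iterate by its constraint violation and its cost error,

$$
v_k=\Big\|\sum_iA_ix_{i,k}-b\Big\|,\qquad\delta_k=|f(\boldsymbol x_k)-f^\star|.
$$

We call $\mathcal P$ *polyhedral* if each $X_i$ is a polytope and each $f_i$ is a maximum of finitely many affine functions. The constants in all rates depend on the problem, the network, the coefficients and the initialization.

**Theorem 2** (Last-iterate rates). *Let Assumptions 1–6 hold, and let $\|W_{k+1}-W_k\|=O(1/k)$.*

*(i) For schedule (1) with $\alpha<1$,*

$$
v_k=O(k^{-1/2}+k^{\alpha-1}),\qquad\delta_k=O(k^{-\alpha}+k^{\alpha-1}).
$$

*(ii) If $\mathcal P$ is polyhedral, then $v_k+\delta_k=O(1/k)$ for every admissible $\{c_k\}$.* □

**Remark 1** (Comparison with the average). Let $y_k=\frac1N\sum_i\lambda_{i,k}$ and $t_k=\sum_{s<k}c_s$. The averaged decision of [1] violates the constraint by exactly $N\|y_k-y_0\|/t_k$ [1, Eq. (A.11)]. Under the assumptions of [1], $y_k$ tends to a dual solution and $t_k=o(\sqrt k)$. Unless $y_0$ is dual optimal, the violation of the average thus decays more slowly than $1/\sqrt k$, even for linear programs. □

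We next ask which optimal solution is selected. Let $W$ be doubly stochastic, with a positive diagonal and a strongly connected graph. On $N\times p$ matrices with zero column sums, $M=I-W$ is strictly monotone for the Frobenius inner product, and so is its inverse $M^\dagger$. Hence exactly one $a^W\in\mathcal A^\star$ satisfies

$$
\langle M^\dagger a^W,\,a-a^W\rangle\ge0\qquad\text{for all }a\in\mathcal A^\star. \tag{2}
$$

If $W$ is symmetric, $a^W$ minimizes $\langle M^\dagger a,a\rangle$ over $\mathcal A^\star$. This quantity is the energy of the electrical flow that routes the allocation through a network with conductances $w_{ij}$.

**Theorem 3** (Convergence and selection). *Let Assumptions 1–4 hold, and use schedule (1).*

*(i) Suppose that $\alpha<1/2$, Assumption 6 holds, $W_k\to W$, and $\|W_{k+1}-W_k\|=O(1/k)$. Then $a(\boldsymbol x_k)\to a^W$.*

*(ii) Suppose that $\alpha=1/2$ and $W_k\equiv W$ is symmetric. Then, without Assumption 6, all $\lambda_{i,k}$ converge to the same solution of $\mathcal D$, $a(\boldsymbol x_k)\to a^W$, and $v_k+\delta_k=o(1/\sqrt k)$.* □

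In particular, $x_{i,k}$ itself converges whenever $A_i$ is injective.

**Theorem 4** (Critical exponent). *Consider any schedule (1) with $\alpha\neq1/2$, and let $N=p=2$ and $w_{ij,k}\equiv1/2$. There are a problem satisfying Assumptions 1, 2 and 6 and an initialization such that:*

- *if $\alpha<1/2$, then $\{\lambda_{1,k}\}$ does not converge;*
- *if $\alpha>1/2$, then $\{a(\boldsymbol x_k)\}$ does not converge.* □

### C. Switching Networks

Since positive weights are at least $\eta$, condition (a) forces the graph to be eventually constant. The agents can nevertheless produce slowly varying weights on top of a switching network.

Index the physical communication slots by $t$, and suppose that their graphs and weights $\widetilde W_t$ satisfy Assumptions 3 and 4. Divide the slots into consecutive epochs $k=0,1,\dots$ of agreed lengths $T_k$. Let $\widehat W_k$ be the mean of $\widetilde W_t$ over epoch $k$. Agent $i$ knows row $i$ of this matrix.

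> **Algorithm 2** (agent $i$). Broadcast $\lambda_{i,k}$ in every slot of epoch $k$. At the end of the epoch, perform one iteration of Algorithm 1 with $W_k=\widehat W_k$ if $k<2$, and otherwise with
>
> $W_k=(2-2^{-n}k)\,\widehat W_{2^{n-1}}+(2^{-n}k-1)\,\widehat W_{2^n},\qquad 2^n\le k<2^{n+1}.$
>
> If a required $\lambda_{j,k}$ was not received, use $\lambda_{i,k}$ in its place.

**Corollary 1** (Switching networks). *Let the physical network satisfy Assumptions 3 and 4, let Assumptions 1, 2, 5 and 6 hold, and let $T_k\ge T$ for all large $k$. Then all limit points of the sequence $\{\boldsymbol x_k\}$ of Algorithm 2 are optimal, and conclusions (i) and (ii) of Theorem 2 hold.* □

If a bound on $T$ is known, $T_k$ can be constant, and the rates have the same order when counted in slots. Otherwise one can take $T_k=\lceil\log(k+2)\rceil$, in which case $t$ slots give on the order of $t/\log t$ iterations.

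## IV. Worked Example

The following linear program can be analyzed in closed form. Let $N=2$, $A_1=A_2=1$, $b=0$, $X_1=[-2,2]$, $X_2=\{1\}$, $f_1(x)=-x$ and $f_2=0$. The solution is $x_1^\star=-1$, with price $\lambda^\star=1$. Write $w_k=w_{12,k}=w_{21,k}$, start from zero prices, and use (1) with $\alpha<1$.

If $x_{1,k}\to-1$, then $x_{1,k}$ is eventually interior to $X_1$, which forces $\lambda_{1,k}=1$. From then on, $q_k=(\lambda_{2,k}-1)/c_k$ obeys

$$
q_{k+1}=\frac{c_k}{c_{k+1}}\big((1-w_k)q_k+1\big),\qquad x_{1,k+1}=-w_kq_k. \tag{3}
$$

For constant $w_k=w\in(0,1)$, Theorem 1 applies, and (3) gives $q_k=1/w+\alpha/(w^2k)+o(1/k)$. Thus $v_k\sim\alpha/(wk)$, so the order in Theorem 2(ii) is exact.

By Remark 1, the violation of the average is asymptotic to $2(1-\alpha)k^{\alpha-1}/\gamma$. For $\gamma=1$, $w=1/2$, $k=10^4$ and the exponent $\alpha=0.51$ used in [1], these leading terms are about $10^{-4}$ for the last iterate and $10^{-2}$ for the average.

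If instead $w_k$ alternates between $1/2$ and $1/4$, then (3) drives $x_{1,k}$ to the cycle $-7/5,\,-3/5$. Convergence to $-1$ is then impossible, in agreement with Theorem 1.

## V. Conclusions

Under Assumptions 1–6, the distributed dual proximal algorithm needs primal recovery only because its weights may change abruptly. With slowly varying weights the last iterate is asymptotically optimal, and such weights can be produced locally on switching networks. Whether Theorem 3(ii) extends to nonsymmetric weights is not settled here.

## Appendix

### Preliminaries

Assumptions 1–5 hold throughout. The letter $C$ denotes positive constants that do not depend on iteration indices or window lengths. By Assumption 5, $C^{-1}\le c_s/c_k\le C$ whenever $k/8\le s\le8k$.

Stack the prices as the rows of $\boldsymbol\lambda_k\in\mathbb R^{N\times p}$, and put $g_k=-a(\boldsymbol x_{k+1})$. Let $y_k$ and $\bar g_k$ be the means of their rows. Write $J=\mathbf 1\mathbf 1^\top/N$, $\xi^\perp=(I-J)\xi$ and $M_k=I-W_k$. Define

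$$
H(\boldsymbol\lambda)=f^\star-\sum_i\varphi_i(\lambda_i),\qquad h(y)=\tfrac1NH(\mathbf 1y^\top).
$$

Both functions are convex and Lipschitz. The function $h$ is nonnegative and vanishes exactly on the solutions of $\mathcal D$.

The optimality condition of the local problem says that $x_{i,k+1}$ attains the minimum defining $\varphi_i(\lambda_{i,k+1})$; see [1, Eq. (6a)]. Therefore

$$
\boldsymbol\lambda_{k+1}=W_k\boldsymbol\lambda_k-c_kg_k,\qquad g_k\in\partial H(\boldsymbol\lambda_{k+1}),\qquad y_{k+1}=y_k-c_k\bar g_k, \tag{A.1}
$$

and $g_k$ is bounded.

Under Assumptions 3 and 4, $\|W_{k-1}\cdots W_s-J\|\le C\rho^{k-s}$ for some $\rho\in(0,1)$ [14, Prop. 1]. Since $c_{k+1}/c_k\to1$, we also have $c_s\le C\rho^{-(k-s)/2}c_k$ for $s\le k$. Hence

$$
\|\boldsymbol\lambda_k^\perp\|\le C\Big(\rho^k+\sum_{s<k}\rho^{k-s}c_s\Big)\le Cc_k. \tag{A.2}
$$

The matrices $\nu_k=\boldsymbol\lambda_k^\perp/c_k$ and $d_k=(\boldsymbol\lambda_{k+1}-\boldsymbol\lambda_k)/c_k$ are thus bounded, and

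$$
d_k+g_k+M_k\nu_k=0,\qquad v_{k+1}=N\|\bar g_k\|\le\sqrt N\|d_k\|. \tag{A.3}
$$

Each $\lambda_{i,k+1}$ is within $Cc_k$ of every point $y$ of the segment $[y_k,y_{k+1}]$. For such $y$ and all $z\in\mathbb R^p$, the subgradient inequality gives

$$
h(z)\ge h(y)+\bar g_k^\top(z-y)-Cc_k, \tag{A.4}
$$

and consequently

$$
\|y_{k+1}-z\|^2\le\|y_k-z\|^2-2c_k\big(h(y_k)-h(z)\big)+Cc_k^2. \tag{A.5}
$$

Let $(\boldsymbol x^\star,\lambda^\star)$ be any optimal pair and put $g^\star=-a(\boldsymbol x^\star)$. Comparing the Lagrangian values of $\boldsymbol x_{k+1}$ and $\boldsymbol x^\star$, first at $\lambda^\star$ and then at the local prices, yields

$$
-\|\lambda^\star\|v_{k+1}\le f(\boldsymbol x_{k+1})-f^\star\le\langle g_k-g^\star,\boldsymbol\lambda_{k+1}\rangle\le\|y_{k+1}\|v_{k+1}+Cc_k\|g_k-g^\star\|. \tag{A.6}
$$

Finally, *Assumption 6 implies that $\{y_k\}$ is bounded.* If $\sum c_k^2<\infty$, use (A.5) with $z=\lambda^\star$. Otherwise, let $V$ be the subspace parallel to the affine hull of $\sum_iA_iX_i$. Then $y_k\in y_0+V$, and the Slater condition gives $h(y)\ge C^{-1}\|y-y_0\|-C$ on $y_0+V$. By (A.5) with $z=y_0$, the distance from $y_0$ cannot increase while it is large. Since the steps are bounded, so is $\{y_k\}$.

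The next two lemmas do not use Assumption 6. They involve the mean speed

$$
S(k_1,k_2)=\frac{\|y_{k_2}-y_{k_1}\|}{t_{k_2}-t_{k_1}},\qquad t_k=\sum_{s<k}c_s,
$$

which is bounded.

**Lemma 1** (Mean speed). *For every $m\ge1$, $\limsup_kS(k-m,k)\le C/\sqrt m$.*

*Proof.* Let $y(t)$ interpolate the points $(t_k,y_k)$ linearly. Given $k_1\ge1$, let $Y$ solve $\dot Y\in-\partial h(Y)$ with $Y(t_{k_1})=y_{k_1}$. This solution is Lipschitz, the norm of its right derivative is non-increasing, and $\frac d{dt}h(Y)=-\|\dot Y\|^2$ almost everywhere [15, Thms. 3.1 and 3.2].

For $t_{k_1}\le\tau\le t$, these facts give

$$
\tfrac{d}{d\tau}\tfrac12\|Y(\tau)-Y(t)\|^2\le h(Y(t))-h(Y(\tau))\le-(t-\tau)\|\dot Y(t)\|^2.
$$

Integrating in $\tau$, we obtain

$$
\|\dot Y(t)\|\le\|Y(t)-y_{k_1}\|/(t-t_{k_1}). \tag{A.7}
$$

By (A.4) and the subgradient inequality at $Y$, we have $\frac d{dt}\|y-Y\|^2\le Cc_s$ on $[t_s,t_{s+1}]$. Thus

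$$
\|y_k-Y(t_k)\|\le Cc_{k_1}\sqrt{k-k_1}\qquad(k_1\le k\le8k_1). \tag{A.8}
$$

Let $k_1<k_2<k_3\le8k_1$, with $k_2-k_1$ and $k_3-k_2$ within a factor $10$ of each other. After time $t_{k_2}$, the speed of $Y$ is at most $\|\dot Y(t_{k_2})\|$. So (A.7) and (A.8) imply

$$
S(k_2,k_3)\le S(k_1,k_2)+C/\sqrt{k_2-k_1}. \tag{A.9}
$$

In particular, $S_j=S(2^j,2^{j+1})$ satisfies $S_{j+1}\le S_j+C2^{-j/2}$, and therefore converges. The energy identity for $Y$, the Cauchy–Schwarz inequality and (A.8) also give

$$
h(y_{2^j})-h(y_{2^{j+1}})\ge(t_{2^{j+1}}-t_{2^j})(S_j^2-C2^{-j/2}).
$$

Since $h\ge0$ and $t_k\to\infty$, the limit of $S_j$ is zero.

For $k\ge8m$, choose $j$ and $n$ with $2^{j+2}\le k<2^{j+3}$ and $k/8<2^nm\le k/4$. Apply (A.9) to all consecutive triples in

$$
2^j<2^{j+1}<k-2^nm<k-2^{n-1}m<\dots<k-m<k.
$$

The errors are bounded by a geometric series, so $S(k-m,k)\le S_j+C/\sqrt m$. Let $k\to\infty$. □

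**Lemma 2** (Instantaneous speed). *Suppose that $\vartheta_k=\|W_k-W_{k-1}\|+1/k$ tends to zero. There is $\sigma<1$ such that, for all large $k$,*

$$
\|d_k\|^2+(1-\sigma)\|d_{k-1}^\perp\|^2\le\|d_{k-1}\|^2+C\vartheta_k^2. \tag{A.10}
$$

*Moreover, for $1\le m\le k/2$ and $\Theta=\sum_{s=k-m+1}^k\vartheta_s^2$,*

$$
\|d_k\|^2\le\tfrac18\|d_{k-m}\|^2+C\Big(S(k-m,k)^2+\frac1m+\Theta\Big). \tag{A.11}
$$

*Proof.* Positive weights are at least $\eta$, so $\mathcal E_k=\mathcal E_\infty$ for large $k$. For a matrix $W$ satisfying Assumption 4 on this graph, $W^\top W$ is stochastic, irreducible and positive semidefinite. Hence $\|W-J\|<1$ in the spectral norm. By compactness, $\|W_k-J\|\le\sigma<1$ for large $k$.

Subtract consecutive instances of (A.3), and use $(c_k/c_{k-1})\nu_k=\nu_{k-1}+d_{k-1}^\perp$. This gives

$$
d_k+(g_k-g_{k-1})=W_{k-1}d_{k-1}-r_k,\qquad r_k=\Big(M_k-\frac{c_k}{c_{k-1}}M_{k-1}\Big)\nu_k.
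$$

Here $Jr_k=0$ and $\|r_k\|\le C\vartheta_k$. Monotonicity of $\partial H$ gives $\langle g_k-g_{k-1},d_k\rangle\ge0$; this is where the proximal step is essential. Therefore

$$
\|d_k\|^2\le\|Jd_{k-1}\|^2+\big(\sigma\|d_{k-1}^\perp\|+\|r_k\|\big)^2\le\|Jd_{k-1}\|^2+\sigma\|d_{k-1}^\perp\|^2+\frac{\|r_k\|^2}{1-\sigma},
$$

which is (A.10).

Put $B=\sqrt{m(\|d_{k-m}\|^2+\Theta)}$. Summing (A.10) and applying the Cauchy–Schwarz inequality, we get

$$
\|d_s\|^2\ge\|d_k\|^2-C\Theta\quad(k-m\le s\le k),\qquad\sum_{s=k-m}^{k-1}\|d_s^\perp\|\le CB.
$$

By convexity, (A.3) and $JM_s=0$,

$$
H(\boldsymbol\lambda_s)-H(\boldsymbol\lambda_{s+1})\ge-c_s\langle g_s,d_s\rangle\ge c_s\|d_s\|^2-Cc_s\|d_s^\perp\|.
$$

Sum this inequality from $s$ to $k-1$, and use $|H(\boldsymbol\lambda_s)-Nh(y_s)|\le Cc_s$. For $k-m\le s<k$ we obtain

$$
h(y_s)-h(y_k)\ge C^{-1}c_k(k-s)\|d_k\|^2-Cc_k(1+m\Theta+B).
$$

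On the other hand, summing (A.5) with $z=y_k$ gives

$$
\sum_{s=k-m}^{k-1}c_s\big(h(y_s)-h(y_k)\big)\le Cc_k^2\big(m^2S(k-m,k)^2+m\big).
$$

Combining the last two displays and dividing by $m^2c_k^2$ yields

$$
\|d_k\|^2\le C\big(S(k-m,k)^2+1/m+\Theta+B/m\big).
$$

Young's inequality applied to $B/m$ proves (A.11). □

### Proof of Theorem 1 (Last-Iterate Optimality)

*(a) implies (b).* Fix $m$ and let $k\to\infty$ in (A.11). Then $\Theta\to0$, and Lemma 1 gives $\limsup_k\|d_k\|^2\le C/m$. Since $m$ is arbitrary, $d_k\to0$.

Hence $v_k\to0$ by (A.3). As $\{y_k\}$ is bounded, $\delta_k\to0$ by (A.6), so all primal limit points are optimal. Also, (A.4) with $z=\lambda^\star$ gives $h(y_k)\to0$. Together with (A.2), this proves the claim on the prices.

*(b) implies (a).* Define $Z_0=0$ and $Z_{k+1}=W_kZ_k+c_k(I-J)$. Then $JZ_k=Z_kJ=0$, and $\|Z_k\|\le Cc_k$ as in (A.2).

Fix $i\neq j$. Consider the problem with $p=1$, $b=0$, zero costs, all $A_l=1$, $X_i=[-2,2]$, $X_j=\{1\}$, and $X_l=\{0\}$ for the other agents. It satisfies Assumptions 1, 2 and 6 and has a single feasible point. By (b), $g_k\to g^\star=e_i-e_j$, where $e_l$ is the $l$-th unit vector. The estimate in (A.2), applied with input $g_k-g^\star$, gives

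$$
\boldsymbol\lambda_k^\perp=-Z_kg^\star+o(c_k).
$$

For large $k$, $x_{i,k}$ is an interior minimizer of $\lambda_{i,k}x$ on $[-2,2]$, so $\lambda_{i,k}=0$. It follows that $y_k=e_i^\top Z_kg^\star+o(c_k)$. Since $y_{k+1}-y_k=-c_k\bar g_k=o(c_k)$, we obtain

$$
e_i^\top(Z_{k+1}-Z_k)(e_i-e_j)=o(c_k).
$$

This holds for all $i\ne j$, and $Z_k\mathbf 1=0$. Therefore $Z_{k+1}-Z_k=o(c_k)$.

The bounded matrices $P_k=Z_k/c_k$ thus satisfy $P_{k+1}-P_k\to0$ and

$$
M_kP_k=I-J-(Z_{k+1}-Z_k)/c_k\to I-J.
$$

Restrict all matrices to $\mathbf 1^\perp$. For large $k$, the inverse $P_k^{-1}=(M_kP_k)^{-1}M_k$ exists and is bounded, and $M_k-P_k^{-1}\to0$. Hence $M_{k+1}-M_k\to0$ on $\mathbf 1^\perp$. Since $M_k\mathbf 1=0$, this is (a). □

### Proof of Theorem 2 (Last-Iterate Rates)

*(i)* Take $m=\lfloor k/2\rfloor$ in (A.11). Then $\Theta=O(1/k)$, and boundedness of $\{y_k\}$ gives $S(k-m,k)=O(k^{\alpha-1})$.

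Let $\beta=\min\{1,2-2\alpha\}$. The numbers $D_k=k^\beta\|d_k\|^2$ satisfy $D_k\le\frac14D_{\lceil k/2\rceil}+C$ for large $k$, so they are bounded. The rates follow from (A.3) and (A.6).

*(ii)* Here $H$ is a maximum of finitely many affine functions, so $\partial H$ takes finitely many values, each a compact set. Hence there is $\varepsilon>0$ with the following property: if $\partial H(\boldsymbol\lambda)$ contains some $g$ with $\|Jg\|<\varepsilon$, then it contains some $g'$ with $Jg'=0$.

Define $G_k(y)=H(\mathbf 1y^\top+\boldsymbol\lambda_k^\perp)$. Since $g_{k-1}\in\partial H(\boldsymbol\lambda_k)$ and $Jg_{k-1}\to0$, the point $y_k$ minimizes $G_k$ for all large $k$. Moreover, $|G_{k+1}-G_k|\le Cc_k\|d_k^\perp\|$ uniformly in $y$. Thus

$$
G_{k+1}(y_k)-\min G_{k+1}\le Cc_k\|d_k^\perp\|.
$$

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron $\{y:Ey\le e\}$ by the largest constraint violation times a constant that depends only on $E$. The minimizers of $G_{k+1}$ form such a polyhedron, with $E$ independent of $k$. So $G_{k+1}$ has a minimizer $y'$ with $\|y'-y_k\|\le Cc_k\|d_k^\perp\|$.

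Since $N\bar g_k\in\partial G_{k+1}(y_{k+1})$, we have $(y_k-y_{k+1})^\top(y'-y_{k+1})\le0$. This implies $\|y_{k+1}-y_k\|\le\|y'-y_k\|$, and therefore $\|d_k\|\le C\|d_k^\perp\|$. Now (A.10) becomes

$$
\|d_k\|^2\le(1-\kappa)\|d_{k-1}\|^2+Ck^{-2}
$$

for some $\kappa>0$. Hence $v_k=O(1/k)$.

For the cost, note that every point $\boldsymbol\lambda'$ has a neighborhood on which $\partial H\subseteq\partial H(\boldsymbol\lambda')$. Cover the compact set of limit points of $\{\boldsymbol\lambda_k\}$ by finitely many such neighborhoods. By Theorem 1, for each large $k$ there is a dual solution $\lambda'$, from a fixed finite set, with $g_k\in\partial H(\mathbf 1\lambda'^\top)$.

The function $\langle g_k,\cdot\rangle-H$ is then maximal at both $\boldsymbol\lambda_{k+1}$ and $\mathbf 1\lambda'^\top$. Consequently

$$
f(\boldsymbol x_{k+1})-f^\star=\langle g_k,\boldsymbol\lambda_{k+1}\rangle-H(\boldsymbol\lambda_{k+1})=N\bar g_k^\top\lambda'=O(1/k).\qquad\square
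$$

### Proof of Theorem 3 (Convergence and Selection)

We first show that $a(\boldsymbol x_k)\to a^W$ whenever $W_k\to W$, $\{y_k\}$ is bounded, and some dual solution $\lambda^\star$ satisfies

$$
\bar g_k^\top(y_{k+1}-\lambda^\star)=o(c_k). \tag{A.12}
$$

As in the proof of Theorem 1, $d_k\to0$, and every limit point $\tilde a$ of $\{-g_k\}$ lies in $\mathcal A^\star$. By (A.3), $\nu_k\to M^\dagger\tilde a$ along the corresponding subsequence.

Each $a\in\mathcal A^\star$ satisfies $Ja=0$ and $-a\in\partial H(\mathbf 1\lambda^{\star\top})$. Monotonicity therefore gives

$$
0\le\frac{\langle g_k+a,\boldsymbol\lambda_{k+1}-\mathbf 1\lambda^{\star\top}\rangle}{c_k}=\langle g_k+a,\nu_k+d_k^\perp\rangle+\frac{N\bar g_k^\top(y_{k+1}-\lambda^\star)}{c_k}.
$$

In the limit, $\tilde a$ satisfies (2). Hence $\tilde a=a^W$.

*(i)* The sequence $\{y_k\}$ is bounded, and Theorem 2(i) gives $\bar g_k=O(k^{-1/2})=o(c_k)$. Thus (A.12) holds.

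*(ii)* Fix a dual solution $\lambda^\star$ and set

$$
\xi_k=\boldsymbol\lambda_k-\mathbf 1\lambda^{\star\top},\qquad Q_k=\tfrac12\langle W\xi_k,\xi_k\rangle,\qquad\Psi(\boldsymbol\lambda)=\tfrac12\langle M\boldsymbol\lambda,\boldsymbol\lambda\rangle,\qquad F_k=\frac H{c_k}+\frac\Psi{c_k^2}.
$$

By (A.1), $W(\xi_{k+1}-\xi_k)=-c_kg_k-M\xi_{k+1}$. Take the inner product with $\xi_{k+1}$, and use the symmetry of $W$ and $\langle g_k,\xi_{k+1}\rangle\ge H(\boldsymbol\lambda_{k+1})$. This gives

$$
Q_{k+1}-Q_k\le-c_kH(\boldsymbol\lambda_{k+1})-2\Psi(\boldsymbol\lambda_{k+1})+\tfrac12c_k^2\|d_k\|^2. \tag{A.13}
$$

The eigenvalues of $M$ are at most $2(1-\eta)$ by Gershgorin's theorem. Convexity and (A.3) then yield

$$
F_k(\boldsymbol\lambda_{k+1})-F_k(\boldsymbol\lambda_k)\le\langle g_k+M\nu_k,d_k\rangle+\tfrac12\langle Md_k,d_k\rangle\le-\eta\|d_k\|^2. \tag{A.14}
$$

Because $\alpha=1/2$, we also have

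$$
2\gamma^2(F_{k+1}-F_k)=\tilde c_kH+2\Psi,\qquad\tilde c_k=2\gamma\big(\sqrt{k+2}-\sqrt{k+1}\big)\in[c_{k+1},c_k]. \tag{A.15}
$$

Let $U_k=Q_k+2\gamma^2F_k(\boldsymbol\lambda_k)$ and combine (A.13)–(A.15). The terms in $\Psi$ cancel. Since $H(\boldsymbol\lambda_{k+1})\ge-Cc_k$, the remaining term $(\tilde c_k-c_k)H(\boldsymbol\lambda_{k+1})$ is at most $Ck^{-2}$. For large $k$ we obtain

$$
U_{k+1}\le U_k-\gamma^2\eta\|d_k\|^2+Ck^{-2}.
$$

By (A.2), we also have the lower bound

$$
U_k\ge\tfrac N2\|y_k-\lambda^\star\|^2+2\gamma^2Nh(y_k)/c_k-C.
$$

It follows that $U_k$ converges, $\sum_k\|d_k\|^2<\infty$, $\{y_k\}$ is bounded, and $h(y_k)\to0$.

Let $\lambda'$ and $\lambda''$ be limit points of $\{y_k\}$. Both are dual solutions. The difference of the corresponding sequences $U_k$ equals $\frac N2(\|y_k-\lambda'\|^2-\|y_k-\lambda''\|^2)$, and it converges. Evaluating its limit along the two subsequences gives $\lambda'=\lambda''$. So all prices converge to one dual solution, which we now call $\lambda^\star$.

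The proof of Theorem 2(i) used Assumption 6 only through boundedness of $\{y_k\}$. Thus $\bar g_k=O(c_k)$, and $y_k\to\lambda^\star$ gives (A.12). Hence $a(\boldsymbol x_k)\to a^W$.

Finally, fix $\varepsilon\in(0,1/2)$. By (A.10), $\|d_k\|^2\le\|d_s\|^2+C\varepsilon/k$ for $(1-\varepsilon)k\le s\le k$. Averaging over these $s$ gives

$$
k\|d_k\|^2\le\frac C\varepsilon\sum_{s\ge(1-\varepsilon)k}\|d_s\|^2+C\varepsilon.
$$

Let $k\to\infty$ and then $\varepsilon\to0$ to get $v_k=o(k^{-1/2})$. Inequality (A.6) with $g^\star=-a^W$ gives $\delta_k=o(k^{-1/2})$. □

### Proof of Theorem 4 (Critical Exponent)

Let $b=0$, and write prices as $(u,z)$. Any function $h_i(\lambda)=\sup_n\{s_n^\top\lambda-\beta_n\}$ with bounded coefficients equals $-\varphi_i$ for an agent satisfying Assumption 1. Indeed, let $X_i$ be the closed convex hull of the pairs $(s_n,\beta_n)$, and set $f_i(s,\beta)=\beta$ and $A_i(s,\beta)=-s$.

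In both examples below, the origin minimizes $h_1+h_2$. Hence $0\in\partial h_1(0)+\partial h_2(0)$, the primal problem is feasible, and Assumption 2 holds. With $y_k=(u_k,z_k)$, the iteration reads

$$
\lambda_{i,k+1}=\operatorname{prox}_{c_kh_i}(y_k)=y_k-c_kg_{i,k}.
$$

*Case $\alpha<1/2$.* Put $K(\tau)=\{k:16\tau\le c_k\le32\tau\}$. The quantity $\tau\sum_{k\in K(\tau)}c_k$ has order $\tau^{2-1/\alpha}$, so it diverges as $\tau\to0$. We can therefore choose positive $\tau_n$ with

$$
\tau_{n+1}\le\tau_n/64,\qquad2^{-n}\tau_n\sum_{k\in K(\tau_n)}c_k\ge1.
$$

Define

$$
h_1(u,z)=z+\max\Big\{0,\ \sup_{n\ge1}2^{-n}\big[-z-\tau_n(2+(-1)^nu)\big]\Big\},\qquad h_2(u,z)=h_1(u,-z).
$$

The dual optimal set is $[-2,2]\times\{0\}$. Since it is bounded, $b$ is interior to $\sum_iA_iX_i$, and Assumption 6 holds.

Start from zero prices. By symmetry, $z_k=0$ and $\lambda_{1,k+1}=(u_{k+1},-\zeta_k)$, with $c_k/2\le\zeta_k\le c_k$.

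Suppose that $u_k\to u^\star$. Theorem 1 gives $|u^\star|\le2$. Take a large $n$ with $(-1)^nu^\star\le0$, and let $k\in K(\tau_n)$, so that $8\tau_n\le\zeta_k\le32\tau_n$. At $\lambda_{1,k+1}$, the terms in the supremum compare as follows.

- Term $n$ is at least $2^{-n}(\zeta_k-3\tau_n)\ge\frac582^{-n}\zeta_k$.
- Each term $l>n$ is at most $2^{-n-1}(\zeta_k+\tau_l)\le\frac9{16}2^{-n}\zeta_k$.
- Each term $l<n$ of the opposite parity is at most $2^{-l}(\zeta_k-\tau_l)<0$.

Only terms $l\le n$ with the same parity as $n$ can thus be active. Hence $(-1)^n(u_{k+1}-u_k)\ge2^{-n}\tau_nc_k$. So $u_k$ moves by at least $1$ during $K(\tau_n)$ for infinitely many $n$, contradicting convergence.

*Case $\alpha>1/2$.* Assumption 6 holds by square summability. Choose $r>2$ and $\theta$ with

$$
\frac{1-\alpha}{r-2}<\theta<\frac\alpha r.
$$

Let $\psi_n$ be the tangent line to $u^r$ at $u=2^{-n}$, and define

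$$
h_1(u,z)=\sup_{n\ge0}\{\psi_n(u)+(-1)^nz\},\qquad h_2(u,z)=2|z|.
$$

The dual optimal set is $(-\infty,0]\times\{0\}$. For $u\ge0$ we have $|z|\le h_1(u,z)\le u^r+|z|$.

Each map $y_k\mapsto y_{k+1}$ is a bounded continuous perturbation of the identity, so it is onto by Brouwer's theorem. We may therefore initialize so that $y_{k_0}=(1,0)$ for a large $k_0$.

If $|z_k|\le2c_k$, the second coordinate of $\lambda_{2,k+1}$ is zero, and $|z_{k+1}|\le\frac32c_k\le2c_{k+1}$. By induction this holds for all $k\ge k_0$. Thus $\lambda_{1,k+1}=(u_k',z_k')$ satisfies $|z_k'|\le3c_k$ and $0\le u_k-u_k'\le rc_k$. Also $u_{k+1}=(u_k+u_k')/2$.

We claim that $u_k\ge k^{-\theta}$ for $k\ge k_0$. If $u_k\ge2k^{-\theta}$, the induction step follows from $c_k=o(k^{-\theta})$. Otherwise $0<u_k'\le2k^{-\theta}$, and the first coordinate of $g_{1,k}$ is at most

$$
\frac{h_1(2u_k',z_k')-h_1(u_k',z_k')}{u_k'}\le2^r(u_k')^{r-1}.
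$$

Then $u_k-u_{k+1}=O(k^{-\alpha-\theta(r-1)})=o(k^{-\theta-1})$, which proves the claim.

The claim and $\theta r<\alpha$ give $c_k=o(u_k^r)$. In particular $u_{k+1}/u_k\to1$, while $u_k\to0$ by Theorem 1. For every large $n$, there is therefore an index $k$ with $u_k'=2^{-n}(1+o(1))$ and $z_k'=o(2^{-nr})$.

At such a point, $\psi_n$ exceeds every other $\psi_l$ by a fixed positive multiple of $2^{-nr}$, by strict convexity and homogeneity of $u^r$. Only term $n$ is active, so the second coordinate of $g_{1,k}$ equals $(-1)^n$. The allocations therefore do not converge. □

### Proof of Corollary 1 (Switching Networks)

For large $k$, only edges of $\mathcal E_\infty$ occur during epoch $k$. Each of them occurs at least $\lfloor T_k/T\rfloor\ge T_k/(2T)$ times. So $\widehat W_k$ is doubly stochastic with support $\mathcal E_\infty$, and its positive entries are at least $\eta/(2T)$.

The same holds for $W_k$ when $k$ is large, and all required messages are then received. By construction, $W_k$ moves linearly from $\widehat W_{2^{n-1}}$ at $k=2^n$ to $\widehat W_{2^n}$ at $k=2^{n+1}$. Hence $\|W_{k+1}-W_k\|=O(1/k)$.

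After finitely many epochs, Algorithm 2 is therefore Algorithm 1 on a network satisfying the hypotheses of Theorems 1 and 2. Their proofs allow any starting index and any initial prices, so their conclusions apply. □
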